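# Tight Lower Bounds for Adam-type Algorithms under the Standard and One-sided MVI Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dou and Li proved that Extra Gradient AMSGrad finds an $\varepsilon$-stationary point of a $d$-dimensional min-max problem in $O(d\varepsilon^{-2})$ iterations under the Minty variational inequality (MVI) condition. With a decaying dual learning rate, they obtained $\tilde O(d\varepsilon^{-2})$ for the min-player under a one-sided MVI condition. Plain extragradient has no factor $d$, so this factor might appear to be an artifact of the analysis. We show that it is not. Extra Gradient AMSGrad needs $\Omega(d\varepsilon^{-2})$ iterations with exact gradients, and $\Omega(d\varepsilon^{-4})$ samples with noisy ones. With dual rate decay, the exact one-sided complexity is $\Theta(\min\{d\varepsilon^{-2},\varepsilon^{-4}\})$. The bound $O(\varepsilon^{-4})$ needs no MVI condition, so in high dimension the one-sided condition gives this algorithm no worst-case speedup. We also show that the complexity becomes exponential in $d$ if the iterates are not assumed bounded, and that Extra Gradient Adam can fail to converge in dimension four.

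## 1 Introduction

Adam-type methods are the usual optimizers for generative adversarial networks, but most min-max theory concerns methods with scalar learning rates. Dou and Li [DL21] gave one of the first analyses that includes both momentum and coordinate-wise scaling. They studied Extra Gradient AMSGrad (AMSGrad-EG) under the MVI condition. They also introduced the one-sided MVI condition, which constrains only the generator, and a variant with dual rate decay (AMSGrad-EG-DRD) designed for it. Both guarantees are linear in the number $d$ of parameters.

The factor $d$ comes from the energy $\|z-z^*\|_H^2$, where $H$ is the diagonal preconditioner. An iteration with learning rate $\eta$ spends about $\eta^2$ times the squared gradient norm from this energy. An increase of $H_{ii}$ adds an amount proportional to $(z_i-z_i^*)^2$. The analysis charges the full squared radius of the trajectory to each coordinate. This looks wasteful, because the coordinates cannot all be large at once.

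They can, however, be large one after another. We construct objectives that lead the iterate to a new coordinate just before that coordinate's preconditioner grows. The energy gained then pays for a long stretch on which the gradient has norm about $\varepsilon$. Our contributions are as follows.

- We prove that the leading term $dD^2/(\eta^2\varepsilon^2)$ in the complexity of **AMSGrad-EG** is tight in $d$, $\varepsilon$, $\eta$ and the radius $D$, even for the best iterate. The sample complexity $O(d\varepsilon^{-4})$ is tight as well.
- We determine the complexity of **AMSGrad-EG-DRD** with exact gradients under the one-sided MVI condition. The upper bound improves that of [DL21], and the matching lower bound uses a discriminator with two parameters.
- We show that neither the **bounded-iterates assumption** nor the **maximum in the velocity update** can be dropped.

These are lower bounds for the named algorithms. No such dependence on $d$ can hold for all first-order methods, because extragradient avoids it.

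## 2 Background and Related Works

### 2.1 Adam-type Methods

Adam [KB15] rescales each coordinate by a moving average of squared gradients. Reddi et al. [RKK18] showed that it can fail on changing or noisy convex losses, and introduced AMSGrad, whose preconditioner is non-decreasing. Vaswani et al. [VSB26] proved an $\Omega(1/N)$ lower bound for $N$ steps of AMSGrad on the logistic loss. In games, Adam descent-ascent without an extra step diverges on bilinear problems [FOW26]. Failures of ExtraAdam [GBV+19] were observed numerically in [HMC21], without an MVI assumption.

### 2.2 Convergence Rates under MVI Conditions

Extragradient needs $O(\varepsilon^{-2})$ iterations under the MVI condition [DL15]. The adaptive analyses in [LMR+20, BTM21, DL21] depend on $d$ and assume bounded iterates. Beznosikov et al. [BAK+22] obtained dimension-free bounds for scaled extragradient methods by letting $1-\beta_2$ shrink like $1/N$. They also assume bounded iterates, and list this as a weakness of the existing analyses. We keep $\beta_2$ fixed, as in [DL21]. We know of no earlier dimension-dependent lower bound in this setting.

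| Algorithm | Assumptions | Bound in [DL21] | This paper |
|---|---|---|---|
| AMSGrad-EG | MVI, bounded iterates | $O(d\varepsilon^{-2})$ | $\Omega(d\varepsilon^{-2})$ |
| AMSGrad-EG, stochastic | MVI, bounded iterates | $O(d\varepsilon^{-4})$ | $\Omega(d\varepsilon^{-4})$ |
| AMSGrad-EG-DRD | one-sided MVI, bounded iterates | $\tilde O(d\varepsilon^{-2})$ | $\Theta(\min\{d\varepsilon^{-2},\varepsilon^{-4}\})$ |
| AMSGrad-EG | MVI | none | $e^{\Theta(d)}$ at constant $\varepsilon$ |
| Adam-EG | MVI, bounded iterates | none | need not converge |

Several ingredients of our proofs have precedents. Hard instances that visit coordinates in sequence are standard in oracle complexity [CDHS20]. Encoding a vector field on the diagonal $x=y$ of a min-max problem is in the spirit of [DSZ21]. Our discriminator imitates Prandtl's stick-slip model of friction [Pra28]. The MVI upper bounds follow the energy argument of [DL21], with a variable-metric Fejér estimate as in [CV13].

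## 3 Main Results

### 3.1 Problem Setting and Assumptions

We consider $\min_{x\in\mathbb R^{n_1}}\max_{y\in\mathbb R^{n_2}}\phi(x,y)$. Write $z=(x,y)$, $d=n_1+n_2$ and $V=(V_x,V_y)=(-\nabla_x\phi,\nabla_y\phi)$. In the notation of [DL21], we take the stabilizer $\delta$ equal to the gradient bound $G$ and rescale so that $L=G=\delta=1$.

**Assumption 1.**

1. $V$ is $1$-Lipschitz and $\|V(z)\|\le1$ for all $z$.
2. $\|z^*-z_0\|\le D$, where $z^*$ is the point in Assumption 2 or 3.
3. $\|z_k-z_0\|\le D$ for all iterates $z_k$.

**Assumption 2 (Standard MVI condition).** There is $z^*$ with $\langle V(z),z-z^*\rangle\le0$ for all $z$.

**Assumption 3 (One-sided MVI condition).** There is $z^*=(x^*,y^*)$ with $\langle V_x(z),x-x^*\rangle\le0$ for all $z$.

The algorithms start with $\hat m_0=\hat v_0=0$. With $\Lambda_k=\mathrm{Diag}(I_{n_1},\lambda_kI_{n_2})$, iteration $k\geq1$ is

$$
\begin{aligned}
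m_k&=\beta_{1k}\hat m_{k-1}+(1-\beta_{1k})V(z_{k-1}),& v_k&=\max\{\hat v_{k-1},\,\beta_2\hat v_{k-1}+(1-\beta_2)V(z_{k-1})^2\},\\
H_k&=I+\mathrm{Diag}\sqrt{v_k},&\hat z_k&=z_{k-1}+\eta\Lambda_kH_k^{-1}m_k,\\
\hat m_k&=\beta_{1k}m_k+(1-\beta_{1k})V(\hat z_k),&\hat v_k&=\max\{v_k,\,\beta_2v_k+(1-\beta_2)V(\hat z_k)^2\},\\
\hat H_k&=I+\mathrm{Diag}\sqrt{\hat v_k},&z_k&=z_{k-1}+\eta\Lambda_k\hat H_k^{-1}\hat m_k .
\end{aligned}
$$

AMSGrad-EG uses $\lambda_k=1$, and AMSGrad-EG-DRD uses $\lambda_k=k^{-1/2}$. Adam-EG is AMSGrad-EG with each maximum replaced by its second argument.

Fix $\beta\in(0,1)$. The parameters $\beta_{1k},\beta_2\in[0,\beta]$ are arbitrary. Let $N_\varepsilon$ be the first $k$ with $\|V(z_k)\|\le\varepsilon$, and let $N^x_\varepsilon$ be the first $k$ with $\|V_x(z_k)\|\le\varepsilon$. The positive constants $c,C,\varepsilon_0$ are absolute, while $c_\beta,C_\beta,D_\beta$ depend only on $\beta$. Our main parameter range is

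$$D\ge D_\beta,\qquad 0<\eta\le1,\qquad 0<\varepsilon\le\varepsilon_0,\qquad d\ge C\log\frac{D}{\eta\varepsilon}.\tag{P}$$

This includes every learning rate allowed in [DL21]. For upper bounds we also require $\eta\le1/5$ and $B:=\sum_k\beta_{1k}<\infty$, and we write $C_B$ for constants depending only on $B$.

### 3.2 Extra Gradient AMSGrad

**Theorem 3.1 (Main Theorem 1).** For AMSGrad-EG, given parameters in (P), there are a $C^\infty$ objective on $\mathbb R^d$ and an initial point satisfying Assumptions 1 and 2 for which

$$N_\varepsilon\ge c_\beta\frac{dD^2}{\eta^2\varepsilon^2}.$$

This matches the bound $N_\varepsilon\le C_B\,dD^2/(\eta^2\varepsilon^2)$ of [DL21], which Appendix D also recovers.

In the stochastic setting, each value of $V$ in iteration $k$ is replaced by the mean of $M_k$ fresh unbiased samples. Each sample has norm at most $1$ and variance at most $\sigma^2\le1$. The output is uniform on $z_0,\dots,z_{N-1}$.

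**Corollary 3.2.** Given parameters in (P), suppose that prescribed $N,M_1,\dots,M_N$ guarantee $\mathbb E\|V(z_{\rm out})\|^2\le\varepsilon^2$ for AMSGrad-EG on every such problem satisfying Assumptions 1 and 2. Then

$$\sum_kM_k\ge c_\beta\frac{dD^2\sigma^2}{\varepsilon^4}.$$

Thus no choice of learning rate in (P) or of batch sizes improves the order $d\varepsilon^{-4}$.

### 3.3 Extra Gradient AMSGrad with Dual Rate Decay

**Theorem 3.3 (Main Theorem 2).** For AMSGrad-EG-DRD, given parameters in (P), put

$$N_1=\frac{dD^2}{\eta^2\varepsilon^2},\qquad N_2=\frac1{\varepsilon^4}+\frac{D}{\eta\varepsilon^2}.$$

- There are a $C^\infty$ objective on $\mathbb R^{d-2}\times\mathbb R^2$ and an initial point satisfying Assumptions 1 and 3 for which $N^x_\varepsilon\ge c_\beta\min\{N_1,N_2\}$.
- Let $\eta\le1/5$ and $B<\infty$. Then Assumptions 1 and 3 imply $N^x_\varepsilon\le C_BN_1$. Parts 1 and 3 of Assumption 1 alone imply $N^x_\varepsilon\le C_BN_2$.

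When $d\ge\eta^2/(D^2\varepsilon^2)$, we have $N_2\le 2N_1$. The worst case over one-sided MVI problems then equals, up to constants, the worst case without any MVI condition. In this regime the decay of the dual learning rate accounts for the whole guarantee.

## 4 Two Further Examples

Extragradient needs no assumption on its trajectory, because its distance to $z^*$ never increases. For AMSGrad-EG, that assumption hides an exponential factor.

**Theorem 4.1.** Let $D\ge D_\beta$, $\eta\le1$ and $d\ge C$. There is a problem satisfying Assumption 2 and parts 1 and 2 of Assumption 1 on which AMSGrad-EG has $N_{\varepsilon_0}\ge e^{cd}D/\eta$. If $\eta\le1/5$ and $B<\infty$, every such problem has $N_\varepsilon\le C_Be^dD^2/(\eta^2\varepsilon^2)$.

The proof in [DL21] needs a non-decreasing preconditioner. Without one, convergence itself can fail, even with exact gradients and no momentum.

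**Theorem 4.2.** There are a $C^\infty$ objective on $\mathbb R^2\times\mathbb R^2$ and an initial point with the following property. For every $\beta<1$ and every sufficiently small $\eta$, the run of Adam-EG satisfies Assumptions 1 and 2 with $D=15$, and $\|V(z_k)\|>\varepsilon_0$ for all $k$.

We do not determine the dependence on $G/\delta$ or on $1-\beta_2$, nor the stochastic complexity of AMSGrad-EG-DRD.

## Appendix A. The Common Construction

### A.1 Conventions

The algorithms commute with translations, so we put $z^*=0$. It suffices to construct the examples for $D=15$ and $\eta\le\eta_0(\beta)$. Indeed, for $\varrho=D/15\ge1$, the objective $\varrho\phi(z/\varrho)$ keeps the bounds on $V$ and the MVI conditions. Its run with rate $\eta$ is $\varrho$ times the run on $\phi$ with rate $\eta/\varrho$. We therefore take $D_\beta\ge15/\eta_0$. Unused coordinates can be added freely.

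Every objective below is $\phi=c_0\tilde\phi$, where $\|\nabla\tilde\phi\|,\|\nabla^2\tilde\phi\|\le C_0$ for an absolute $C_0\ge1$. We choose constants in this order:

1. $c_0=1/(200C_0^2)$, which ensures part 1 of Assumption 1.
2. A small absolute constant $\gamma$.
3. $\eta_0(\beta)$, small enough that every quantity $C_\beta\eta$ below is at most $\gamma^3$.

Within the proofs, $c$, $C$ and $O(\cdot)$ do not depend on $\gamma$.

List the query points $z_0,\hat z_1,z_1,\hat z_2,\dots$ as $w_1,w_2,\dots$. Momenta have norm at most $1$, so $\|w_{i+1}-w_i\|\le2\eta$. Unrolling the recursion shows that the momentum after query $j$ is

$$b\sum_{i\le j}\pi_iV(w_i),\qquad 1-\beta\le b\le1,\qquad \sum_i\pi_i=1,\qquad 0\le\pi_i\le\frac{\beta^{j-i}}{1-\beta}.\tag{1}$$

Hence $\|\hat m_k/b-V(z_{k-1})\|\le C_\beta\eta$. Since $\|V\|\le c_0C_0$ and $\|\hat H_k^{-1}-I\|\le c_0C_0$, it follows that

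$$z_k-z_{k-1}=\eta bc_0\Lambda_k\big(V(z_{k-1})/c_0+e\big),\qquad\|e\|\le1/100.\tag{2}$$

### A.2 Coordinates near a curve

Let $J$ be a positive integer. A smooth curve $\Gamma$ from $\mathbb R/J\mathbb Z$ to a unit sphere is *admissible* if its first three derivatives are bounded by $C$ and

$$\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\}\quad\text{whenever }|t-t'|\le J/2.$$

In particular, $\|\Gamma'\|\ge c$. For $x\ne0$, write $r=\|x\|$ and $\omega=x/r$.

**Lemma A.1.** There is an absolute $\rho\in(0,1/2)$ such that, on the cone $\mathrm{dist}(\omega,\Gamma)<\rho$, the nearest point $\Gamma(s(x))$ to $\omega$ is unique and $s$ is smooth. Put

$$q=\tfrac12\|\omega-\Gamma(s)\|^2,\qquad\nu=(1-q)\omega-\Gamma(s).$$

Then $\omega,\Gamma'(s),\nu$ are pairwise orthogonal, and

$$r\nabla s=\frac{\Gamma'(s)}{-\langle\omega,\Gamma''(s)\rangle},\qquad r\nabla q=\nu,\qquad q\le\|\nu\|^2\le2q.$$

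The denominator equals $\|\Gamma'(s)\|^2+O(\sqrt q)$ and is at least $c$. The $j$-th derivatives of $s$ and $q$ are $O(r^{-j})$ for $j=1,2$.

*Proof.* Nearest points maximize $t\mapsto\langle\omega,\Gamma(t)\rangle$. By admissibility, they all lie in one parameter interval of length $C\rho$. On that interval the second derivative is $-\|\Gamma'\|^2+O(\rho)\le-c$, which gives uniqueness.

The implicit function theorem for $\langle x,\Gamma'(s)\rangle=0$ gives $\nabla s$ and the derivative bounds. Differentiating $q=1-\langle\omega,\Gamma(s)\rangle$ gives $\nabla q$. Finally, $\langle\nu,\omega\rangle=0$, both $\omega$ and $\Gamma(s)$ are orthogonal to $\Gamma'(s)$, and $\|\nu\|^2=q(2-q)$. ∎

We use the following smooth functions.

- A *speed profile* $a$ on $\mathbb R/J\mathbb Z$, with $0<a\le C\gamma\le1$ and $|a'|,|a''|\le a$.
- A cutoff $\chi(x)\in[0,1]$ depending only on $q$. It equals $1$ on $\mathcal K=\{\mathrm{dist}(\omega,\Gamma)<\rho/2\}$ and $0$ when that distance exceeds $3\rho/4$. Products with $\chi$ are extended by zero, and $Q=\chi q$.
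- A non-decreasing $R$ with values in $[0,1/10]$. It vanishes on $[0,3]$, has $R'\ge c$ on $[4,5]$, and is constant on $[6,\infty)$.
- A non-decreasing wall $\Omega$, vanishing on $[0,5]$, with constant slope $A$ on $[6,\infty)$.

The damping term $W(x)=\chi(x)a(s)R(r)+\Omega(r)$ satisfies $\langle\nabla W(x),x\rangle\ge0$.

Each damped $\tilde\phi$ below contains $\Omega(\|x\|)-\Omega(\|y\|)$. We let $A$ exceed the gradient bound of its remaining terms by $1$. By (2), each block's norm decreases whenever it is at least $6$. All runs start with both block norms at most $3$, so $\|x_k\|,\|y_k\|\le7$ forever. **Every damped example therefore satisfies Assumption 1 with $D=15$.**

### A.3 Following the curve

Put $\mu=c_0R'$ in the damped case and $\mu=0$ in the undamped case. Call a query *regular* if $x\in\mathcal K$, $r>1$ and

$$V_x=a(s)\big(\kappa\Gamma'(s)-\mu(r)\omega\big)-\kappa'\nu\qquad\text{for some }\kappa,\kappa'\in[c,C].\tag{3}$$

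The coefficients $\kappa,\kappa'$ may vary arbitrarily between queries. By orthogonality, a regular query has

$$\|V_x\|\ge c\,a(s).\tag{4}$$

All runs start at $x_0=3\Gamma(0)$. We lift $s$ to $\mathbb R$ along the run, with $s_0=0$. A subscript $k$ denotes evaluation at $x_k$.

**Lemma A.2.** For any of the three algorithms, suppose all queries in iterations $1,\dots,K$ are regular. Then for $1\le k\le K$:

1. $q_k\le\gamma a_k^2$, and $q\le2\gamma a^2$ at $\hat x_k$.
2. $c_\beta\eta a_{k-1}/r_{k-1}\le s_k-s_{k-1}\le C\eta a_{k-1}$.
3. In the damped case, $r_k\le4+\eta$.
4. If $\mu(r_{k-1})=0$, then $\langle\hat m_k^x,x_{k-1}\rangle\ge-C_\beta\eta a_{k-1}^2$.

*Proof.* We use induction on $k$. Symbols without subscripts refer to $x_{k-1}$.

By the induction hypothesis, every query $w_i$ up to $z_{k-1}$ has $\|V_x(w_i)\|\le Ca(w_i)$. Since $|a'|\le a$, the value of $a$ changes by a factor at most $e^{C\eta}$ between consecutive queries. By (1), each $x$-momentum so far is at most $C_\beta$ times the current value of $a$.

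In particular, $\|\hat x_k-x_{k-1}\|\le C_\beta\eta a$. As $\sqrt{2q}$ is the distance from $\omega$ to the curve, this proves the claim at $\hat x_k$. The same bounds therefore hold for $V_x(\hat z_k)$ and $\hat m_k^x$.

Let $L_i$ be the length of the polygonal path through the $x$-parts of the queries from $w_i$ to $w_{2k-1}=z_{k-1}$. For $i\le2k$, the preceding bounds give

$$L_i\le C_\beta\eta(2k-i+1)e^{C\eta(2k-i)}a.$$

With the weights (1) of $\hat m_k$, we obtain

$$\sum_i\pi_iL_i\le C_\beta\eta a,\qquad\sum_i\pi_ia(w_i)L_i\le C_\beta\eta a^2.\tag{5}$$

The maps $a\Gamma'(s)$, $a\mu\omega$ and $\nu$ are $C$-Lipschitz along this path. Also $\|(\hat H_k^x)^{-1}-I\|\le C\gamma$, because all past $x$-gradients are $O(\gamma)$. Writing $\bar\kappa,\bar\kappa'$ for the $\pi$-averages of the coefficients, we get

$$x_k-x_{k-1}=\eta b\big[a(\bar\kappa\Gamma'-\mu\omega)-\bar\kappa'\nu+O(\gamma a)\big].\tag{6}$$

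Put $h=\eta b/r$. Lemma A.1 and Taylor's formula give $s_k-s=ha(\bar\kappa+O(\gamma))$, which proves part 2. They also give

$$
\begin{aligned}
q_k&\le q-h\bar\kappa'\|\nu\|^2+Ch\gamma a\|\nu\|+Ch^2a^2\\
&\le\gamma a^2\big(1-ch+Ch\sqrt\gamma+Ch^2/\gamma\big)\le\gamma a^2(1-ch/2).
\end{aligned}
$$

Since $a_k^2\ge a^2(1-Ch\gamma)$, part 1 follows.

By (6), $r_k-r=\eta ba(-\mu(r)+O(\gamma))$. In the damped case this is negative for $r\in[4,5]$, which proves part 3.

For part 4, equation (3) gives $\langle V_x(w_i),w_i^x\rangle=-a(w_i)\|w_i^x\|\mu(\|w_i^x\|)$. The function $t\mapsto t\mu(t)$ is Lipschitz and vanishes at $r_{k-1}$. Hence $\langle V_x(w_i),x_{k-1}\rangle\ge-Ca(w_i)L_i$, and (5) completes the proof. ∎

Part 2 and $|a'|\le a$ imply

$$\int_{s_j}^{s_k}\frac{dt}{a(t)}\le C\eta(k-j),\qquad 0\le j\le k\le K.\tag{7}$$

### A.4 Gaining energy from new coordinates

Fix integers $\ell\ge8$ and $n\ge C\log\ell$, and put $J=n\ell$. Choose unit vectors $p_j\in\mathbb R^{2n}$, indexed modulo $J$, as follows. Set $p_{i\ell}=e_i$ for $1\le i\le n$. Take the others in $\mathrm{span}(e_{n+1},\dots,e_{2n})$, with pairwise inner products at most $1/14$ in absolute value. Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and $J^2e^{-n/392}<1$.

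Let $\psi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\psi(t)=0$ otherwise. For $0<\varepsilon\le\gamma$, define

$$P(t)=\sum_{j\in\mathbb Z}\psi(t-j)p_j,\qquad\Gamma=\frac{P}{\|P\|},\qquad a(t)=\varepsilon+\gamma\sum_{i\in\mathbb Z}\operatorname{sech}(t-i\ell).\tag{8}$$

The function $a$ is a speed profile. It has period $\ell$, and its integral over a period is $\varepsilon\ell+\pi\gamma$.

**Lemma A.3.** The curve (8) is admissible, with constants independent of $n$ and $\ell$.

*Proof.* The vector $\Psi(t)=(\psi(t-j))_{j\in\mathbb Z}$ has three or four nonzero entries. Since $\log\psi$ is strictly concave on $(-2,2)$, the vectors $\Psi(t),\Psi'(t)$ are linearly independent, and so are $\Psi(t),\Psi(t')$ for $t\ne t'$. They have disjoint supports when $|t-t'|\ge4$. Compactness and invariance under integer shifts give

$$\mathrm{dist}(\Psi(t'),\mathbb R\Psi(t))\ge c\min\{1,|t-t'|\}.$$

For $|t-t'|\le J/2$, at most eight indices are involved, and they are distinct modulo $J$. The Gram matrix of the corresponding $p_j$ has spectrum in $[1/2,3/2]$. So the same estimate holds for $P$, and $c\le\|P\|\le C$. This gives the separation of $\Gamma$ and the bounds on its derivatives. ∎

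**Lemma A.4.** Use (8), and assume $\eta\varepsilon\ell\le c_\beta^*$ for a sufficiently small $c_\beta^*>0$. Suppose the first $K$ iterations of AMSGrad-EG or AMSGrad-EG-DRD have only regular queries, and $s_K\le(n-1)\ell$. Let $k\le K$, and in the damped case assume $r_k,\dots,r_K\le3$. Then

$$\log(r_K/r_k)\ge c\gamma\,(s_K-s_k)/\ell-C\gamma.\tag{9}$$

*Proof.* Let $E_j=\|x_j\|^2_{\hat H_j^x}$, so that $r_j^2\le E_j\le(1+C\gamma)r_j^2$. For $k<j\le K$, expanding the square and using Lemma A.2(4) gives

$$E_j\ge E_{j-1}+\sum_ix_{j-1,i}^2\Big(\sqrt{\hat v_{j,i}}-\sqrt{\hat v_{j-1,i}}\Big)-C_\beta\eta^2a_{j-1}^2.$$

We have $\log(1+u-u')\ge u/2-2u'$ for $u\in[0,1]$ and $u'\in[0,1/2]$. Together with Lemma A.2(2), this yields

$$\log\frac{E_j}{E_{j-1}}\ge\frac14\sum_i\omega_{j-1,i}^2\Big(\sqrt{\hat v_{j,i}}-\sqrt{\hat v_{j-1,i}}\Big)-C_\beta\eta\int_{s_{j-1}}^{s_j}a.\tag{10}$$

Every term of the sum is non-negative. We claim that each coordinate $i$ with $[i\ell-2,i\ell+2]\subset[s_k,s_K]$ contributes at least $c\gamma$ in total. On the range $-1\le t\le J$, this coordinate of the curve is $\Gamma_i(t)=\psi(t-i\ell)/\|P(t)\|$.

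*The velocity starts small.* Let $\xi>0$ be a small absolute constant, chosen before $\gamma$. Let $j_1$ be the first index with $s_{j_1}\ge i\ell-2+\xi$. All queries through iteration $j_1$ have $-1\le s\le i\ell-2+2\xi$, and there $|\Gamma_i|+|\Gamma_i'|\le C\xi$. By (3) and Lemma A.2(1),

$$\sqrt{\hat v_{j_1,i}}\le C\gamma(\xi+\sqrt\gamma).$$

*The velocity becomes large.* We have $\Gamma_i(i\ell-2)=0$, $\Gamma_i(i\ell)\ge c$ and $|\Gamma_i''|\le C$. Hence $\Gamma_i'\ge c$ on an interval $I\subset[i\ell-2,i\ell+1]$ of length $c$. These constants do not depend on $\xi$, so for small $\xi$ the interval lies to the right of $i\ell-2+2\xi$.

At the queries with $s\in I$ we have $a\ge c\gamma$, $\mu\le C\eta$ and $\|\nu\|\le C\gamma^{3/2}$. Thus the $i$-th coordinate of $V_x$ is at least $c\gamma$. By Lemma A.2(2), at least $c/\eta$ consecutive iterations have both queries and their new iterate in $I$. At the last such iteration $j_2$,

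$$\hat v_{j_2,i}\ge(1-\beta^{c/\eta})(c\gamma)^2.$$

Fixing $\xi$ small enough gives $\sqrt{\hat v_{j_2,i}}-\sqrt{\hat v_{j_1,i}}\ge c\gamma$.

*The coordinate is large meanwhile.* For $j_1\le j\le j_2$, we have $\omega_{j,i}\ge c\,\psi(\xi-2)-\gamma$. This is at least a positive absolute constant when $\gamma$ is small. The claim follows.

Put $S=(s_K-s_k)/\ell$. There are at least $S-2$ such coordinates, and $\int_{s_k}^{s_K}a\le(S+1)(\varepsilon\ell+\pi\gamma)$. Summing (10) gives

$$\log(E_K/E_k)\ge c\gamma(S-2)-C_\beta\eta(\varepsilon\ell+\pi\gamma)(S+1).$$

For small $c_\beta^*$ and $\eta_0$, this implies (9). ∎

**Lemma A.5.** Use (8) with $\eta\varepsilon\ell\le c_\beta^*$. Suppose the first $K$ iterations of AMSGrad-EG or AMSGrad-EG-DRD have only regular queries, and $s_K\le(n-1)\ell$. Then both queries of iteration $K+1$ have $x\in\mathcal K$ and $r>1$. In the damped case they also have $r<5$.

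*Proof.* We first show $r_K\ge2$. In the undamped case, apply (9) with $k=0$. In the damped case we may assume $r_K\le3$. Take the least $k$ with $r_k,\dots,r_K\le3$. Then $r_k\ge3-\eta$, and (9) gives $r_K\ge2$. The other claims follow from parts 1 and 3 of Lemma A.2 and $\|\hat x_{K+1}-x_K\|\le\eta$. ∎

For Theorems 3.1 and 3.3, take $n=\lfloor d/4\rfloor$ and $\ell=\lfloor c_\beta^*/(\eta\varepsilon)\rfloor$. For small $\eta_0$ we have $\ell\ge8$ and $\varepsilon\ell\ge\pi\gamma$, and (P) gives $n\ge C\log\ell$. By (7) and the Cauchy–Schwarz inequality on each period, a regular run can have $s_K>(n-1)\ell$ only if

$$K\ge\frac c\eta\cdot\frac{(n-1)\ell^2}{\varepsilon\ell+\pi\gamma}\ge c_\beta\frac d{\eta^2\varepsilon^2}.\tag{11}$$

## Appendix B. Proofs for the Lower Bounds under the Standard MVI Condition

### B.1 An antisymmetric objective

Let $x$ and $y$ lie in the same space as $\Gamma$. Define

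$$F(x,y)=\chi(x)\chi(y)\,\frac{a(s(x))+a(s(y))}{4\pi}\,\sin\big(2\pi(s(y)-s(x))\big)+Q(x)-Q(y).$$

This function is antisymmetric, homogeneous of degree zero in each block, and bounded by $1$ in absolute value.

Let $f$ be smooth and non-decreasing, with $f=0$ on $[0,1/2]$ and $f(t)=t$ for $t\ge1$. Let $\zeta$ be smooth, even and non-increasing on $[0,\infty)$, with $\zeta=1$ on $[-1,1]$ and $\zeta=0$ outside $[-2,2]$. With $u=\log(\|x\|/\|y\|)$, put

$$\tilde\phi=f\big(\sqrt{\|x\|\|y\|}\big)\zeta(u)F(x,y)+f(\|z\|)\operatorname{sgn}(u)\big(1-\zeta(u)\big)+W(x)-W(y).\tag{12}$$

The undamped version omits $W(x)-W(y)$.

**Lemma B.1.** Both versions extend smoothly to the whole space, have first and second derivatives bounded by an absolute constant, and satisfy Assumption 2. If $y_0=x_0$, then AMSGrad-EG and Adam-EG query only points with $x=y$. Such a query is regular if $x\in\mathcal K$ and $r>1$, provided $r<5$ in the damped case.

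*Proof.* The function vanishes near $0$. Near any other point with $x=0$ or $y=0$, its first two terms sum to $\pm f(\|z\|)$. Where $|u|\le2$, the norms $\|x\|,\|y\|,\|z\|$ are comparable, so the $j$-th derivatives of $F$ and $u$ are $O(\|z\|^{-j})$ for $j=1,2$. This gives smoothness and the derivative bounds.

Assumption 2 says that $\tilde\phi(e^tx,e^{-t}y)$ has non-negative derivative at $t=0$. Along this path, $F$ and $\|x\|\|y\|$ are constant and $u'=2$. The derivative of the first two terms is therefore

$$2f\big(\sqrt{\|x\|\|y\|}\big)\zeta'F+2f(\|z\|)|\zeta'|+f'(\|z\|)\frac{\big|\|x\|^2-\|y\|^2\big|}{\|z\|}(1-\zeta).$$

It is non-negative because $|F|\le1$ and $\sqrt{\|x\|\|y\|}\le\|z\|$. The damping contributes $\langle\nabla W(x),x\rangle+\langle\nabla W(y),y\rangle\ge0$.

Antisymmetry gives $V_x=V_y$ on the diagonal, so the two blocks receive identical updates. At the stated diagonal points, $F=0$ and $\nabla_xF=-a\nabla s+\nabla q$. Hence

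$$V_x=c_0\big[(a-a'R/r)\,r\nabla s-aR'\omega-\nu\big],\tag{13}$$

with $R=0$ in the undamped case. Since $|a'R/r|\le a/10$, this has the form (3). ∎

### B.2 Proof of Theorem 3.1

Use the damped objective (12) with (8) and $y_0=x_0$. By induction, Lemmas A.5 and B.1 show that iteration $K+1$ has only regular queries as long as $s_K\le(n-1)\ell$. By (4), all these iterates satisfy $\|V(z_K)\|\ge c\varepsilon$. By (11), there are at least $c_\beta d/(\eta^2\varepsilon^2)$ of them. Replace $\varepsilon$ by $2\varepsilon/c$ and rescale as in A.1. ∎

### B.3 Proof of Corollary 3.2

Here we work in the original scale. An exact oracle is allowed, so Theorem 3.1 forces $N\ge\max\{2,c_\beta dD^2/(\eta^2\varepsilon^2)\}$.

Now consider a problem with one active coordinate. Let $x_0=x^*=0$, $\varsigma=(1-\beta)/8$ and $V(x)=-\varsigma\max\{-1,\min\{x,1\}\}$. Add independent symmetric noise $\pm\varsigma\sigma/2$.

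While the iterate is at least $2$, every sampled gradient is at most $-\varsigma/2$. The momentum then becomes negative within $C_\beta$ iterations, and stays negative while the iterate is at least $2$. By symmetry, $|x_k|\le C_\beta$ on every sample path. So Assumption 1 holds for large $D_\beta$, and $|V(x_k)|\ge c_\beta|x_k|$.

Condition on everything before the second batch of iteration $k$, and let $g$ be that batch's mean. Then

$$x_k=x_{k-1}+\eta\,\frac{\beta_{1k}m_k+(1-\beta_{1k})g}{1+\sqrt{\max\{v_k,\beta_2v_k+(1-\beta_2)g^2\}}}.$$

For $|g|\le2\varsigma$, the numerator has absolute value at most $2\varsigma$. The denominator lies in $[1,2]$ and is $1$-Lipschitz in $g$. The fraction therefore has slope at least $(1-\beta)/2-2\varsigma=(1-\beta)/4$, and the conditional variance of $x_k$ is at least $c_\beta\eta^2\sigma^2/M_k$. Thus

$$N\varepsilon^2\ge c_\beta\eta^2\sigma^2\sum_{k=1}^{N-1}\frac1{M_k}\ge c_\beta\eta^2\sigma^2\frac{(N-1)^2}{\sum_kM_k}.$$

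Combining this with the bound on $N$ proves the corollary. ∎

### B.4 Proof of the lower bound in Theorem 4.1

Use the undamped objective (12) with (8), taking $\varepsilon=\gamma$, $\ell=8$ and $n=\lfloor d/4\rfloor$. As in B.2, $\|V(z_K)\|\ge c\gamma$ as long as $s_K\le8(n-1)$. If this holds forever, we are done. Otherwise, at the last such $K$, inequality (9) gives $r_K\ge e^{c\gamma n}$. Since $r_K\le3+\eta K$, we get $K\ge(e^{c\gamma n}-3)/\eta$. As $\gamma$ is absolute, rescaling finishes the proof. ∎

### B.5 Proof of Theorem 4.2

Use the damped objective (12) with $y_0=x_0$ and

$$J=1,\qquad\Gamma(t)=(\cos2\pi t,\sin2\pi t),\qquad a(t)=\gamma(1-10^{-3}\sin8\pi t).$$

Here $q=0$ and $\nu=0$. Put $\theta=2\pi s$ and $U(\theta)=c_0a(s)/(2\pi)$. For $1<r\le3$, equation (13) reads $V_x=U(\theta)(-\sin\theta,\cos\theta)$.

Suppose the first $K$ iterations have only regular queries. Let $j\le K$ satisfy $r_{j-1}\le3$. In Adam-EG, $\sqrt{\hat v_{j,i}}$ is a weighted $\ell^2$ norm of past gradients, with geometric weights of total mass $1-\beta_2^{2j}$. The triangle inequality for this norm gives

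$$\Big|\sqrt{\hat v_{j,i}}-|V_i(z_{j-1})|\Big|\le C_\beta\eta+C\gamma\beta^j.$$

Expanding $\hat H_j^{-1}$, with coordinate-wise products, we get

$$x_j-x_{j-1}=\eta b\big[V_x-V_x|V_x|+O(\gamma^3+\gamma^2\beta^j)\big].$$

Let $Y(\theta)=\sin\theta\cos\theta\,(|\cos\theta|-|\sin\theta|)$. Then $\langle\omega,V_x\rangle=0$ and $\langle\omega,V_x|V_x|\rangle=U^2Y$. Also $\theta_j-\theta_{j-1}=\eta bU(1+O(\gamma))/r_{j-1}$. Therefore

$$\log\frac{r_j}{r_{j-1}}=(\theta_j-\theta_{j-1})\big[-(UY)(\theta_{j-1})+O(\gamma^2+\gamma\beta^j)\big].$$

The function $Y$ is Lipschitz and $\pi/2$-periodic. It has mean zero and the same sign as $\sin4\theta$. So $-UY$ has mean at least $c\gamma$. Summing over any stretch with $r_k,\dots,r_K\le3$ gives

$$\log(r_K/r_k)\ge(c\gamma-C\gamma^2)(\theta_K-\theta_k)-C\gamma\ge-C\gamma.$$

This inequality can replace (9) in the proof of Lemma A.5. By induction and Lemma B.1, every query is regular. Then (4) gives $\|V(z_k)\|\ge c\gamma$ for all $k$. The objective depends only on the absolute constants $c_0$ and $\gamma$. ∎

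## Appendix C. Proof for the Lower Bound of AMSGrad-EG-DRD

Dual rate decay destroys the symmetry $x=y$. Instead, we let $y$ move on a circle and keep it within a bounded phase difference of $x$. A rapidly oscillating term acts as friction and stops $y$ from running ahead.

Use (8), with $n$ and $\ell$ as in (11). Choose $\tau$ with $\tau(0)=0$ and $\tau'=a+a_1$. Here $a_1$ is a smooth $J$-periodic bump supported in $[J-3,J-2]+J\mathbb Z$, with $|a_1|,|a_1'|\le C$, chosen so that $\tau(J)\in2\pi\mathbb Z$. The part of the run that we analyze never meets this bump.

Write $y=u(\cos\theta,\sin\theta)$ and $\alpha=\theta-\tau(s(x))$. Let $\iota$ be smooth and non-decreasing, with $\iota=0$ on $[0,1/2]$ and $\iota=1$ on $[1,\infty)$. Let $\zeta_1\in[0,1]$ be smooth, equal to $1$ on $[1/2,2]$, and supported in $[1/4,3]$. Define

$$\tilde\phi=\iota(r)\big(1+Q(x)+\chi(x)\zeta_1(u)\sin\alpha\big)+W(x)+\zeta_1(u)\Big(\frac{\sin100\theta}{200}-\frac{(u-1)^2}2\Big)-\Omega(u).$$

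This function is smooth, with first and second derivatives bounded by an absolute constant. The factor multiplying $\iota$ is non-negative and constant along rays in $x$. Hence $\langle\nabla_x\tilde\phi,x\rangle\ge0$, which is Assumption 3.

Suppose $x\in\mathcal K$, $1<r<5$, $-1<s<J-3$ and $1/2<u<2$. Then

$$
\begin{aligned}
V_x&=c_0\big[(a\cos\alpha-a'R)\nabla s-aR'\omega-\nu/r\big],\\
V_y&=c_0\big[\Phi\,\nabla\theta+(1-u)\nabla u\big],\qquad\Phi:=\cos\alpha+\tfrac12\cos100\theta.
\end{aligned}\tag{14}
$$

Such a query is regular whenever $\cos\alpha\ge1/4$. Start at $y_0=(1,0)$, and lift $\theta$ to $\mathbb R$ with $\theta_0=0$.

**Lemma C.1.** As long as $s_K\le(n-1)\ell$ and $K\le c_\beta\max\{\varepsilon^{-4},(\eta\varepsilon^2)^{-1}\}$, we have

$$|u_K-1|\le0.1,\qquad-0.9\le\alpha_K\le1.3,$$

and both queries of iteration $K+1$ are regular.

*Proof.* Since $\cos1.3>0.26$, the displayed bounds, Lemma A.5 and (14) imply the regularity claim. The bounds hold at $K=0$. Assume the lemma for all smaller indices. For $k\le K$, equations (2) and (14) give

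$$u_k-u_{k-1}=\eta bc_0\lambda_k(1-u_{k-1}+e),\qquad\theta_k-\theta_{k-1}=\frac{\eta bc_0\lambda_k}{u_{k-1}}\Big(\frac{\Phi_{k-1}}{u_{k-1}}+e'\Big),$$

with $|e|,|e'|\le1/50$. The first formula preserves $|u-1|\le0.1$. By the second, $\theta$ decreases if $\Phi_{k-1}\le-0.1$, and it increases by at least $c_\beta\eta\lambda_k$ if $\Phi_{k-1}\ge0.1$. In all cases $|\theta_k-\theta_{k-1}|\le2\eta$.

*Upper bound on $\alpha_K$.* Suppose $\alpha_K>1.3$. Since $2\pi/100<0.1$, there is $\theta^*\in[\tau(s_K)+1.2,\tau(s_K)+1.3]$ with $\cos100\theta^*=-1$. Some $j\le K$ then satisfies $\theta_{j-1}\le\theta^*<\theta_j$.

The sequence $\tau(s_k)$ is increasing, so $1.19\le\alpha_{j-1}\le1.3$. Hence $\Phi_{j-1}\le\cos1.19-0.49<-0.1$. This gives $\theta_j<\theta_{j-1}$, a contradiction.

*Lower bound on $\alpha_K$.* Let $j\le K$ be the last index with $\alpha_j\ge0$. We may assume $j<K$. For $j<k<K$ we have $\Phi_k\ge\cos0.9-0.5>0.1$. Since $\lambda_k\ge K^{-1/2}$ for $k\le K$,

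$$\theta_K-\theta_j\ge c_\beta\eta(K-j)K^{-1/2}-C\eta.$$

Put $T=\tau(s_K)-\tau(s_j)$ and $S=s_K-s_j$. Using $\varepsilon\ell\ge\pi\gamma$,

$$T\le\varepsilon S+(S/\ell+1)\pi\gamma\le2\varepsilon S+\pi\gamma.$$

If $T\ge2\pi\gamma$, then $T\le4\varepsilon S$. In that case Cauchy–Schwarz and (7) give

$$T^2\le16\varepsilon^2\int_{s_j}^{s_K}a\int_{s_j}^{s_K}\frac1a\le C\varepsilon^2T\eta(K-j).$$

In both cases, $T\le2\pi\gamma+C\eta\varepsilon^2(K-j)$. Consequently,

$$\alpha_K\ge\eta(K-j)\big(c_\beta K^{-1/2}-C\varepsilon^2\big)-2\pi\gamma-C\eta.$$

If $K$ is at most a small multiple of $\varepsilon^{-4}$, the first term is non-negative. If $K$ is at most a small multiple of $(\eta\varepsilon^2)^{-1}$, it is at least $-1/2$. Either way, $\alpha_K\ge-0.9$. ∎

By Lemma C.1, (4) and (11), we have $\|V_x(z_K)\|\ge c\varepsilon$ for all

$$K\le c_\beta\min\Big\{\frac d{\eta^2\varepsilon^2},\ \frac1{\varepsilon^4}+\frac1{\eta\varepsilon^2}\Big\}.$$

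Replacing $\varepsilon$ by $2\varepsilon/c$ and rescaling proves the lower bound in Theorem 3.3. ∎

## Appendix D. Proofs for the Matching Upper Bounds

We work in the original scale, with $\eta\le1/5$, $D\ge1$ and $z^*=0$. We use three facts:

- Momenta have norm at most $1$.
- $I\preceq\hat H_{k-1}\preceq H_k\preceq\hat H_k\preceq2I$, where $\hat H_0=I$.
- Each momentum of iteration $k$ is within $2\beta_{1k}$ of the gradient just queried.

### D.1 With an MVI condition

For AMSGrad-EG under Assumption 2, let $u=z$ and $l_k=0$. For AMSGrad-EG-DRD under Assumption 3, let $u=x$ and $l_k=\lambda_k$. Restrict all vectors and matrices to the block $u$, and put

$$g_k=V_u(z_{k-1}),\qquad\Delta_k=\hat u_k-u_{k-1},\qquad E_k=\|u_k\|_{\hat H_k}^2,\qquad T_k=\operatorname{tr}(\hat H_k-\hat H_{k-1}).$$

Note that $\sum_kT_k\le d$. Expanding squares gives

$$E_k=\|u_{k-1}\|_{\hat H_k}^2-\|\Delta_k\|_{\hat H_k}^2+\|u_k-\hat u_k\|_{\hat H_k}^2+2\eta\langle\hat m_k,\hat u_k\rangle.$$

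The four terms are bounded as follows:

$$
\begin{aligned}
\|u_{k-1}\|^2_{\hat H_k}&\le E_{k-1}+T_k\|u_{k-1}\|^2,\\
\|\Delta_k\|^2&\ge\eta^2\|m_k\|^2/4\ge\eta^2\big(\|g_k\|^2/8-\beta_{1k}^2\big),\\
\|u_k-\hat u_k\|_{\hat H_k}&\le\eta\|\hat m_k-m_k\|+\eta\sqrt{T_k}\le\eta\big(\|\Delta_k\|+l_k+4\beta_{1k}+\sqrt{T_k}\big),\\
\langle\hat m_k,\hat u_k\rangle&\le\beta_{1k}(\|u_{k-1}\|+1).
\end{aligned}
$$

The third line uses the Lipschitz bound and $\hat h(1/h-1/\hat h)^2\le\hat h-h$ for $1\le h\le\hat h$. The fourth uses the MVI condition. Since $4\eta^2\le1/2$, we obtain

$$E_k+\frac{\eta^2}{16}\|g_k\|^2\le E_{k-1}+(T_k+\beta_{1k})\big(\|u_{k-1}\|^2+C\big)+l_k^2.\tag{15}$$

With bounded iterates, $\|u_k\|\le2D$, and summing (15) gives

$$\eta^2\sum_{k\le N}\|g_k\|^2\le C(d+B)D^2+16\sum_{k\le N}l_k^2.$$

The last sum is $0$ for AMSGrad-EG and at most $1+\log N$ for AMSGrad-EG-DRD. Under (P), $\log N_1\le Cd$. So $N=C_BN_1$ iterations suffice in both cases.

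For AMSGrad-EG without bounded iterates, use $\|u_{k-1}\|^2\le E_{k-1}$ in (15). At step $k$, the quantity $E_k+C+\frac{\eta^2}{16}\sum_{j\le k}\|g_j\|^2$ grows by a factor at most $1+T_k+\beta_{1k}$. It is therefore at most $e^{d+B}(D^2+C)$. This proves the upper bound in Theorem 4.1.

### D.2 Without an MVI condition

Consider AMSGrad-EG-DRD, and put $g_k=V_x(z_{k-1})$. The three facts above and the Lipschitz bound give

$$\|\hat m_k^x-g_k\|\le\eta\|g_k\|+3\beta_{1k}+\lambda_k,\qquad\|y_k-y_{k-1}\|\le\eta\lambda_k.$$

By smoothness and $\|V\|\le1$,

$$\phi(z_k)-\phi(z_{k-1})\le-\eta\Big(\frac12-\eta-\frac{\eta(1+\eta)^2}2\Big)\|g_k\|^2+C\eta(\beta_{1k}+\lambda_k).$$

The expression in large parentheses is at least $1/8$, and $|\phi(z_N)-\phi(z_0)|\le D$. Hence

$$\sum_{k\le N}\|g_k\|^2\le\frac{8D}\eta+C\big(B+\sqrt N\big).$$

The right side is at most $N\varepsilon^2$ when $N\ge C_BN_2$. This completes the proof of Theorem 3.3. ∎
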